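# Random Quantified XOR-Formulas beyond the Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A random QXOR-formula $\forall X\exists Y\varphi$ has $cn$ XOR-clauses, each containing $a\ge1$ of the $m$ universal variables and $e$ of the $n$ existential ones. Creignou, Daudé and Egly proved that, for $e\ge3$, its probability of being true drops from 1 to 0 at the threshold $c_e$ of XOR-SAT. We determine how small this probability becomes. For $e\ge 3$, $c_e<c<1$ and $m\to\infty$ at any speed, it is asymptotic to an explicit multiple of $n^{-1/2}\exp(-nI(c))$, with $I$ explicit. For fixed $m$, and $c$ below an explicit bound that tends to 1 as $m$ grows, this equivalent is multiplied by an infinite product. For XOR-SAT itself we obtain an equivalent at every ratio $c>c_e$ but one.

## 1. Introduction

A sharp threshold tells us that, past a critical density, a random formula is almost never satisfiable. It does not tell us how rare the satisfiable formulas are, and two problems with the same threshold may differ greatly in this respect. We show that this happens when universal quantifiers are added to random systems of XOR-clauses.

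Creignou, Daudé, and Egly (2007) studied such systems in the model of Chen and Interian (2005). They placed the probability of (a,e)-QXOR-SAT between those of two unquantified properties, e-Max-rank and e-XOR-SAT. For $e=2$ they described how its limit depends on $m$, and de Panafieu and Ravelomanana (2015) later treated the critical window. For $e\ge3$ they proved that the three properties share one sharp threshold (their Theorem 4.1), a statement in which $a$ and $m$ play no role.

The unquantified problem is now well understood near its threshold. The value $c_e$ was found by Dubois and Mandler (2002) for $e=3$, and by Dietzfelbinger et al. (2010) and Pittel and Sorkin (2016) in general. Goswami (2016) obtained the scaling function in a configuration model. Above the threshold, the typical rank was determined by Cooper, Frieze, and Pegden (2019) and by Ayre, Coja-Oghlan, Gao, and Müller (2020). Concentration of the rank then shows that the three probabilities are exponentially small. To our knowledge, not even their exponential rates have been established. Monasson (2007) studies large deviations for XOR-SAT by the non-rigorous replica method, and our expression for $I$ has the replica-symmetric form familiar from that approach.

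We compute these probabilities up to a factor $1+o(1)$, for every $e\geq3$. Each $c\in(c_e,1)$ determines a number $\sigma\in(0,1)$, which decreases as $c$ grows. In this range we give an equivalent of $\Pr(\text{e-Max-rank})$, and we prove that

$$\frac{\Pr(\text{(a,e)-QXOR-SAT})}{\Pr(\text{e-Max-rank})}\sim
\begin{cases}1&\text{if } m\to\infty,\\[1mm]
\displaystyle\prod_{i\ge r}\frac{1-2^{-i}}{1-2^{-i}/\sigma}&\text{if $m$ is fixed and } 2\binom ma\sigma>1,\end{cases}$$

where $r$ is an explicit integer. A second critical ratio appears where $\sigma=1/2$. For $e=3$ it is about $0.956$, whereas $c_3\approx0.918$. When $m\to\infty$, the universal quantifiers cost only a constant factor below this ratio, and an exponential factor above it.

Section 2 reduces the problem to the corank of a sparse matrix. Section 3 counts matrices through the decomposition into core, backbone and periphery of Ibrahimi, Kanoria, Kraning, and Montanari (2015). Assembling a random structure from such parts is in the spirit of Coja-Oghlan, Cooley, Kang, and Skubch (2019), and our treatment of the core refines the first-moment calculation of Pittel and Sorkin. The count is effective only for matrices with a large core and backbone. We exclude all other matrices by means of the spectral gap theorem of Anari, Liu, Oveis Gharan, and Vinzant (2019). Section 4 contains the main theorems.

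## 2. QXOR, XOR and the Corank

### 2.1 Notation

Throughout, $e\ge3$ and $a\geq 1$ are fixed, $m\ge a$, and $n\to\infty$. The formula has $L=cn$ clauses, drawn independently and uniformly, and $c$ always denotes the exact ratio $L/n$. The letter $e$ never denotes Euler's number. We put $\iota=1$ if $e$ is even and $\iota=0$ otherwise.

The existential parts of the clauses form an $L\times n$ matrix $E$ over $GF(2)$, whose rows we identify with $e$-sets of variables. The *label* $\ell_i\in GF(2)^{m+1}$ of clause $i$ records its universal variables and its right-hand side. The labels are independent of $E$ and uniform on a set of size $b=2\binom ma$.

A *dependency* is a set of rows with sum zero. The dependencies form a vector space whose dimension is the *corank* $D=L-\operatorname{rank}E$. The property e-Max-rank is the event $D=0$. Let $D^+$ be the dimension of the space of dependencies of even size. This is the corank of $E$ with a column of ones appended, and $D-\iota\le D^+\le D$.

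We write $h$ for the binary entropy and $\mathrm{KL}(\omega,\eta)$ for the binary relative entropy, both with natural logarithms. "Whp" means with probability tending to 1.

### 2.2 Upper and Lower Bounds

By linear algebra, the formula is true if and only if the labels sum to zero over every dependency. In that case the labels of a row basis determine the other $D$ labels. Hence

$$\mathbf 1_{D=0}\le\Pr(\text{(a,e)-QXOR-SAT}\mid E)\le b^{-D},\qquad \Pr(\text{e-XOR-SAT})=\mathbb E[2^{-D}].\tag{1}$$

### 2.3 The Parameters

Let $A(z)=\exp(z)-1$, $Q(z)=A(z)-z$ and $\psi(z)=zA(z)/Q(z)$. A Poisson variable of parameter $z$ conditioned to be at least 2 is called *truncated*. Its mean $\psi(z)$ increases from 2 to $\infty$. Define $\lambda_e$ by $\psi(\lambda_e)=e$.

For $0<\sigma\le1$ and $\lambda\ge\lambda_e$, write $A=A(\lambda)$ and set

$$f=\frac A{A+\sigma},\qquad t=\frac{\lambda}{e\sigma f^{e-1}},\qquad \zeta=\frac{(e-1)\lambda}A,\qquad\theta=1-(1-\sigma)f,$$

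$$\mathcal C(\sigma,\lambda)=t\bigl(1-(1-\sigma)f^e\bigr),\qquad \gamma=\frac{\lambda f}{e\,\mathcal C},$$

$$I=\lambda\frac{A+1}{A+\sigma}-\ln\Bigl(1+\frac A\sigma\Bigr)+\mathcal C\ln\frac t{\mathcal C}.$$

Put $c_e(s)=\mathcal C(s,\lambda_e)$. The value $c_e=c_e(1)$ is the threshold of e-XOR-SAT.

**Lemma 2.1** *We have $\zeta f^{2-e}<3/4$, $\partial_\sigma\mathcal C<0$ and $\partial_\lambda\mathcal C>0$. Moreover $\mathcal C\to\infty$ as $\lambda\to\infty$, and $1-s/7<c_e(s)<1$ for $0<s\le1$.*

**Proof:** Since $\psi(z)=z+z^2/Q(z)<z+1$ for $z\ge2$, we have $\lambda_e>e-1\ge2$. The functions $z^2/A(z)$ and $(z-1)/A(z)$ decrease for $z\ge2$, so

$$\zeta f^{2-e}\le\frac{\lambda^2}A\exp\frac{\lambda-1}A<0.63\cdot1.17<\frac34 .$$

Also $e\lambda/A\le e\lambda_e/A(\lambda_e)=e-\lambda_e<1$. With $u=1/f=1+\sigma/A$,

$$\mathcal C=\frac\lambda{eA}\Bigl(\frac{A+1}u+\sum_{i=0}^{e-2}u^i\Bigr).$$

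This tends to infinity with $\lambda$. Its derivative in $u$ is negative, because $\sum_{i\le e-2}iu^{i+1}\le\frac12Au\,\zeta u^{e-2}<A+1$. At $\lambda=\lambda_e$ and $u=1$ it equals 1, whence $0<1-c_e(s)\le s\lambda(A+1)/(eA^2)<s/7$.

Finally $\partial_\lambda\ln f=\theta/A$, so $\lambda\,\partial_\lambda\ln t=1-\zeta\theta$ and

$$\lambda\,\partial_\lambda\ln\mathcal C=1-\zeta\theta-\frac{e\lambda}A\cdot\frac{\theta(1-\sigma)f^e}{1-(1-\sigma)f^e}\ge1-\zeta\theta-\frac{e\lambda}A(1-\theta)>0.\qquad∎$$

## 3. The Structure of Matrices with Small Corank

In this section $c=\mathcal C(\sigma,\lambda)$, where $(\sigma,\lambda)$ converges and $0<\lim\sigma<1$. We assume that either $\lambda=\lambda_e$ for all $n$, or $\lim\lambda>\lambda_e$. Our aim is to identify the matrices that dominate $\mathbb E[\sigma^D]$.

### 3.1 Cores and Frozen Variables

A set of rows is *stopping* if no variable occurs in exactly one of them. The *core* is the union of all stopping sets. Say that it has $M$ rows and $N$ variables, and put $\Delta=M-N$. Every dependency is stopping, so $D$ is the corank of the core, and $D\ge\max(\Delta,0)$.

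Call the core variables *frozen*. As long as some row has exactly one non-frozen variable, freeze that variable and *attach* the row to it. The other variables of the row are its *parents*. Let $F=N+K$ be the final number of frozen variables, and put $J=L-M-K$. The *profile* of $E$ is $(F,M,K,J)$. Adding a row cannot decrease $F$ or $M$.

Let $\mathcal A(N,M)$ be the set of $M\times N$ binary matrices with $e$ ones in each row and at least two in each column. Let

$$R=\binom ne-\binom Fe-(n-F)\binom F{e-1}$$

be the number of possible rows with at least two non-frozen variables. The *trace* of such a row is its set of non-frozen variables.

**Proposition 3.1** *The profile $(F,M,K,J)$ has probability*

$$\binom nF\binom FK\frac{L!}{M!\,J!}\,|\mathcal A(N,M)|\binom{F-1}{e-1}^KR^J\binom ne^{-L}\pi_1\pi_2.\tag{2}$$

*Here $\pi_1$ is the probability that no directed cycle arises when $K$ of the $F$ variables each choose $e-1$ random parents among the other $F-1$. The factor $\pi_2$ is the probability that the traces of $J$ independent uniform choices among the $R$ rows contain no non-empty stopping set.*

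**Proof:** The parent relation is acyclic. Suppose that some non-empty set of unattached rows outside the core meets no non-frozen variable exactly once. Add to it the core, and the rows attached to its frozen variables and to their ancestors. The result is a stopping set larger than the core, which is impossible. Hence each of the $J$ remaining rows has at least two non-frozen variables, and their traces contain no non-empty stopping set.

Conversely, assemble a matrix from three parts of this kind. A stopping set contains no row of the third part. It contains no attached row either, since the last such row in the acyclic order would have a variable occurring once. So the matrix has the prescribed core and frozen set. The attachment is unique because the attached rows form a triangular system. Counting the choices gives (2). ∎

### 3.2 The Distribution of the Profile

Put $\rho(x)=1-x^e-e(1-x)x^{e-1}$. The *centre* is the point

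$$(F,M,K,J)=n\bigl(f,\ \sigma tf^e,\ \lambda f/A,\ t\rho(f)\bigr).$$

There $M+K+J=\mathcal Cn$, $M=\gamma\,\mathcal Cn$, $eM/N=\psi(\lambda)$ and $\Delta=\chi n$, where

$$\chi=\frac{\lambda A/e-Q(\lambda)}{A+\sigma}.$$

Thus $\chi=0$ if $\lambda=\lambda_e$, and $\chi>0$ if $\lambda>\lambda_e$.

Define $x$ and $y$ by $F=xn$ and $M=\sigma ty^en$. For a small fixed $\varepsilon>0$, let $G$ be the event that $x\ge f-\varepsilon$ and $y\ge f-\varepsilon$. It is preserved by adding rows.

**Lemma 3.2** *If $\varepsilon$ is small enough, then*

$$\mathbb E[\sigma^\Delta;G]\sim\exp\bigl(\zeta(1-\sigma)f/2\bigr)\sqrt{\frac{(1-\zeta)c}{\lambda\,\partial_\lambda\mathcal C}}\ \exp(-nI).\tag{3}$$

*For each $\delta>0$, the profiles farther than $\delta n$ from the centre contribute at most $\exp(-nI-\Omega(n))$ to (3). If $\lambda=\lambda_e$, then $\sigma^j\Pr(G,\Delta=j)$ is $O(S)$ uniformly in $j$, and is asymptotic to $S$ for each fixed $j$, where*

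$$S=\frac{\exp\bigl(\zeta(1-\sigma)f/2\bigr)}{\sqrt{2\pi n\gamma\sigma|\partial_\sigma\mathcal C|}}\exp(-nI).\tag{4}$$

*Along the curve $\lambda=\lambda_e$ we have $dI/dc=\ln(t/c)$.*

**Proof:** Keep $(\sigma,\lambda)$ as given, but let $L=O(n)$ vary. Let $W$ be (2) multiplied by $\sigma^\Delta(tn)^L/L!$.

*Rewriting $W$.* Replace $|\mathcal A(N,M)|$, $\binom{F-1}{e-1}$, $R$ and $\binom ne$ by their respective upper bounds

$$\frac{(eM)!}{e!^M}[z^{eM}]Q(z)^N,\qquad\frac{F^{e-1}}{(e-1)!},\qquad\frac{n^e\rho(x)}{e!},\qquad\frac{n^e}{e!}.$$

Let $\Gamma$ be the product of $\pi_1\pi_2$ and the four factors that correct these replacements. Then $\Gamma=O(1)$.

Put $\lambda_x=e\sigma tx^{e-1}$ and $B=Q(\lambda_y)+\lambda_x$. Let $T_N$ be a sum of $N$ independent truncated variables of parameter $\lambda_y$. Stirling's formula for $(eM)!/M!$ gives, on $G$,

$$W\sim\sqrt e\,\Gamma\binom nF\exp\bigl(n\Theta(x,y)-nh(x)\bigr)\Pr\bigl(\mathrm{Bin}(F,\tfrac{\lambda_x}B)=K\bigr)\Pr(T_N=eM)\Pr\bigl(\mathrm{Po}(tn\rho(x))=J\bigr),\tag{5}$$

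where

$$\Theta(x,y)=h(x)+x\ln(B/\sigma)+t\rho(x)-(e-1)\sigma ty^e.$$

*The maximum of $\Theta$.* Writing $\lambda'_y$ for $d\lambda_y/dy$, we have

$$\partial_y\Theta=\lambda_y'\Bigl(\frac{xA(\lambda_y)}B-y\Bigr)=\frac{\lambda_y'A(\lambda_y)}B\,(x-y)\Bigl(1-\frac{\lambda_y}{A(\lambda_y)}\sum_{i=0}^{e-2}(x/y)^i\Bigr).$$

On $G$ the last factor is at least $1-\zeta f^{2-e}-O(\varepsilon)>0$. So for each $x$ the maximum is at $y=x$.

Put $\xi=(1-x)A(\lambda_x)/(\sigma x)$ and $\zeta_x=(e-1)\lambda_x/A(\lambda_x)<1$. Then

$$\frac d{dx}\Theta(x,x)=\ln\xi+\zeta_x(1-\xi),\qquad \frac{d\ln\xi}{dx}=-\frac{1-\zeta_x(1-x)(A(\lambda_x)+1)}{x(1-x)}.$$

We have $\xi=1$ at $x=f$. Wherever $\xi=1$ we have $1-x=\sigma/(A(\lambda_x)+\sigma)$, so $\xi$ has negative derivative there. Hence $\xi<1$ on $(f,1)$, and $\Theta(x,x)$ decreases on that interval because $\ln\xi\le\xi-1$. Near $(f,f)$, up to terms of third order,

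$$\Theta=\Theta^*-\frac{(1-\zeta)(1-\zeta\theta)}{2f(1-f)}(x-f)^2-\frac{(e-1)\lambda(1-\zeta)}{2f}(y-x)^2,\tag{6}$$

with $\Theta^*=-I+\mathcal C+\mathcal C\ln(t/\mathcal C)$. For small $\varepsilon$, the point $(f,f)$ is therefore the unique maximum on $G$.

The binomial and Poisson factors in (5) localize $K$ and $J$. Thus $W\le\exp(n\Theta^*-\Omega(n))$ for profiles in $G$ farther than $\delta n$ from the centre. Near the centre, the saddle-point estimates for the factors of (5) give

$$W=n^{-2}\beta_n\exp(n\mathcal E)\,t^L\sigma^\Delta.\tag{7}$$

Here $\mathcal E$ is a smooth function of the rescaled profile and does not depend on $(t,\sigma)$. The amplitude $\beta_n$ is $(1+o(1))\Gamma$ times a positive continuous function of the rescaled profile. The full exponent in (7) has a non-degenerate maximum at the centre.

*The limit of $\Gamma$.* Take a profile at distance $o(n)$ from the centre. The logarithms of the four correction factors, divided by $\binom e2$, are, up to $o(1)$,

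$$-\frac{\lambda(A+1)}{eA},\qquad-\frac\lambda A,\qquad-t\bigl(1-f^{e-1}-(e-2)(1-f)f^{e-2}\bigr),\qquad c.$$

The first is the result (9) quoted below, and the others follow by expanding the binomial coefficients. The product of the four factors is asymptotic to $\exp(\zeta((1-\sigma)f-3)/2)$.

In the experiment defining $\pi_1$, the expected number of directed cycles of length $k\ge2$ is asymptotic to $\zeta^k/k$, and is geometrically bounded in $k$. The method of moments gives $\pi_1\sim(1-\zeta)\exp\zeta$.

The traces defining $\pi_2$ form a random hypergraph with branching number $te(e-1)(1-f)=\zeta f^{2-e}<1$. So whp no component of its incidence graph has two cycles. A non-empty stopping set then exists exactly when the traces of size two contain a cycle. These traces form a random multigraph of mean degree $\zeta$, so $\pi_2\sim(1-\zeta)^{1/2}\exp(\zeta/2)$. Altogether,

$$\Gamma\sim(1-\zeta)^{3/2}\exp\bigl(\zeta(1-\sigma)f/2\bigr).$$

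*The total mass.* By (7), at distance $O(\sqrt n)$ from the centre, $W$ is asymptotic to a multiple of a Gaussian density on $\mathbb Z^4$. It has a Gaussian upper bound of the same order throughout a small linear neighbourhood. We find the multiple by summing (5).

The sum over $J$ gives 1. The sum over $K$ is the probability that $F$ independent variables with generating function $(Q(\lambda_yz)+\lambda_x)/B$ add up to $eM$. At the centre each has variance $v=\lambda+\lambda^2/A$. To first order, $eM$ exceeds the mean of their sum by $n\lambda(1-\zeta)(y-x)$. Together with the last term of (6), this yields the factor

$$(2\pi nfv)^{-1/2}\exp\Bigl(-\frac{ne\lambda^2(1-\zeta)}{2fv}(y-x)^2\Bigr).$$

Since $dM\sim n\lambda\,dy$, its sum over $M$ is asymptotic to $(e(1-\zeta))^{-1/2}$. The sum over $F$ contributes $((1-\zeta)(1-\zeta\theta))^{-1/2}$. The total mass is thus asymptotic to

$$\sqrt{\frac{1-\zeta}{1-\zeta\theta}}\ \exp\bigl(\zeta(1-\sigma)f/2+n\Theta^*\bigr).\tag{8}$$

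*The marginal of $(L,\Delta)$.* The change of variables from the profile to $(L,\Delta,M,K)$ is unimodular. So $(L,\Delta)$ obeys a local Gaussian law, with mean $n(\mathcal C,\chi)$ and some covariance $n\Sigma$.

The inequalities used to locate the maximum are strict. Hence the centre is the local maximizer in (7) for all nearby $(t,\sigma)$ as well. Differentiating the stationarity condition gives

$$\Sigma=\frac{\partial(\mathcal C,\chi)}{\partial(\ln t,\ln\sigma)}.$$

In particular $\Sigma_{11}=\lambda\,\partial_\lambda\mathcal C/(1-\zeta\theta)$. At $\lambda=\lambda_e$ we have $\partial_\sigma\chi=0$ and $\partial_\lambda\chi=f(1-\zeta)/e$, so

$$\det\Sigma=\frac{\lambda\sigma f(1-\zeta)\,|\partial_\sigma\mathcal C|}{e(1-\zeta\theta)}.$$

Now fix $L=\mathcal Cn$ and multiply (8) by

$$L!/(tn)^L\sim\sqrt{2\pi cn}\,\exp(-nI-n\Theta^*).$$

Dividing by $(2\pi n\Sigma_{11})^{1/2}$ gives (3), and dividing instead by $2\pi n(\det\Sigma)^{1/2}$ gives (4). The Gaussian upper bound gives the estimate that is uniform in $j$.

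Finally, (7) implies $d\Theta^*=\mathcal C\,d\ln t+\chi\,d\ln\sigma$. When $\chi=0$ this gives $dI/dc=\ln(t/c)$. ∎

### 3.3 The Corank of the Core

Given the profile, the core is uniform on $\mathcal A(N,M)$. To generate it, give each row $e$ balls and throw them uniformly into $N$ bins, conditioned on every bin receiving at least two. Call the outcome *simple* if no row has two balls in the same bin. Simple outcomes give the uniform law on $\mathcal A(N,M)$.

In this subsection $\lambda$ is defined by $\psi(\lambda)=eM/N$. Pittel and Sorkin (2016, Lemma 7) prove that, if $\lim M/N\in(2/e,\infty)$, then

$$\Pr(\text{simple})=\exp\Bigl(-\frac{(e-1)\lambda(A+1)}{2A}\Bigr)+o(1).\tag{9}$$

**Lemma 3.3** *Take a uniform matrix in $\mathcal A(N,M)$, where $N\to\infty$ and $M/N$ converges.*

1. *If $\Delta$ is bounded, then $\mathbb E[2^D]=O(1)$, and whp every non-empty dependency has $(\frac12+o(1))M$ rows.*
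2. *If $\Delta\to+\infty$, then $D-\Delta-\iota$ and $D^+-\Delta$ are each asymptotically Poisson with mean $\nu=-\frac12\ln(1-\zeta)-\frac\zeta2$.*

**Proof:** We work with balls and bins. Let $a_w$ be the expected number of dependencies with $w=\omega M\geq1$ rows, and put $g(z)=Q(\lambda z)/Q(\lambda)$.

Take independent truncated bin sizes with sum $T_N$. Colour each ball red with probability $\eta$, and let $T'$ count the red balls. Let "even" be the event that every bin has an even number of red balls. Then

$$a_w=\binom Mw\Bigl(\frac{1+g(1-2\eta)}2\Bigr)^N\frac{\Pr(T_N=eM,\ T'=ew\mid\text{even})}{\Pr(T_N=eM)\,\Pr(\mathrm{Bin}(eM,\eta)=ew)}.\tag{10}$$

We have $\Pr(T_N=eM)\asymp N^{-1/2}$. Given "even", the bins are still independent. The standard concentration-function bounds make the numerator $O(N^{-1/2})$ for all $\eta$, and $O(N^{-1})$ for $\eta\in[0.4,0.6]$. Thus $2^{-\Delta}a_w=O(\exp(NH))$, with an extra factor $N^{-1/2}$ in the latter case, where

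$$H=\frac MN\Bigl(e\,\mathrm{KL}(\omega,\eta)-\mathrm{KL}(\omega,\tfrac12)\Bigr)+\ln\bigl(1+g(1-2\eta)\bigr).$$

*Making $H$ negative.* First let $M=N$ and $\omega\le1/2$. Log-concavity of $Q$ gives $g(z)\le\exp(-e(1-z))$ on $[0,1]$. Set $(\omega_1,\omega_2)=(0.04,0.4)$ for $e=3$ and $(0.1,0.2)$ for $e=4$. For $e\ge5$, set $\omega_1=\omega_2=0.81/(e+1)$.

For $\omega\le\omega_1$ take $\eta=\sqrt{\omega/(e+1)}$, so that $\eta^2\le\omega\le\eta$. Then

$$\mathrm{KL}(\omega,\eta)\le\omega\ln\frac\omega\eta+\eta-\omega+\frac{\eta^2}2,\qquad\ln\frac{1+g(1-2\eta)}2\le-e\eta+\frac{e^2\eta^2}2.$$

Together with $h(\omega)\le\omega(1-\ln\omega)$, these give

$$H\le(e/2-1)\,\omega\ln(\omega/\omega_*),\qquad\text{where }\omega_*=\exp(1)\,(e+1)^{-e/(e-2)}>\omega_1.$$

For $\omega\ge\omega_2$ take $\eta=\omega$, and put $z=1-2\omega$. Then $H\le g(z)-z^2/2$. Since $g(z)/z^2$ increases, we get $H\le-\Omega(z^2)$ provided that $g(z)<z^2/2$ at $\omega=\omega_2$. This holds in each case:

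- For $e=3$, $\lambda_3>2.14$ gives $g(0.2)<0.0199$.
- For $e=4$, $\lambda_4>3.5$ gives $g(0.6)<0.178$.
- For $e\ge5$, $g(z)\le\exp(-1.35)<0.73^2/2\le z^2/2$.

The interval $[\omega_1,\omega_2]$ remains for $e=3,4$. For fixed $\eta$, the function $H$ is convex in $\omega$, so it suffices to evaluate it at the endpoints of subintervals. The same lower bounds on $\lambda_e$ give the following values.

| $e$ | interval | $\eta$ | upper bounds on $H$ at the endpoints |
|---|---|---|---|
| 3 | $[0.04,0.10]$ | 0.15 | $-0.019,\ -0.021$ |
| 3 | $[0.10,0.22]$ | 0.24 | $-0.014,\ -0.002$ |
| 3 | $[0.22,0.33]$ | 0.34 | $-0.008,\ -0.004$ |
| 3 | $[0.33,0.40]$ | 0.41 | $-0.002,\ -0.003$ |
| 4 | $[0.10,0.20]$ | 0.20 | $-0.058,\ -0.029$ |

These bounds persist for $M>N$. Indeed the coefficient of $M/N$ in $H$ is non-positive for our choices of $\eta$, and $g(z)$ decreases with $\lambda$ for $0\le z\le1$. A bounded negative $\Delta$ changes $NH$ by only $O(1)$. For $1/2<\omega<1$, reflect $\omega$ and $\eta$ about $1/2$ and use $g(-z)\le g(z)$. For $\omega=1$, take $\eta=1$ and use $g(-1)<1$.

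Consequently the terms with $|w-M/2|>k\sqrt M$ contribute at most $o(1)+O(\exp(-\Omega(k^2)))$ to $2^{-\Delta}\sum_{w\ge1}a_w$. In view of (9), this proves part 1.

*The central terms.* For $w=M/2+z\sqrt M/2$ with $z$ bounded, take $\eta=1/2$ in (10). Conditioning on "even" does not change the law of the bin sizes. In a bin of size $k$, the difference between the numbers of red and other balls then has mean 0. Its variance is $k$ if $k\ge3$, and 4 if $k=2$. The local limit theorem on $\mathbb Z\times2\mathbb Z$ shows that, for $ew$ even, the last fraction in (10) is asymptotic to

$$\frac2{\sqrt{1+\lambda/A}}\exp\Bigl(\frac{ez^2}2\cdot\frac{\lambda/A}{1+\lambda/A}\Bigr).$$

The average of this expression for standard Gaussian $z$ is $2(1-\zeta)^{-1/2}$. Summing over all admissible $w$, or over even $w$ only, we obtain for $\Delta\to\infty$

$$\mathbb E[2^{D-\Delta-\iota}]\sim\mathbb E[2^{D^+-\Delta}]\sim(1-\zeta)^{-1/2}.\tag{11}$$

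*Cycles.* View the bins of size two as the edges of a multigraph on the rows. By the method of moments, its numbers of cycles of lengths $i=1,2,\dots$ are asymptotically independent Poisson variables with means $\zeta^i/(2i)$. Those with $i\ge2$ are also asymptotically independent of the number of pairs of balls sharing both a row and a bin.

Let $Z_k$ count the cycles of length at most $k$. Whp these cycles are disjoint. The columns of each one sum to zero, and for even $e$ so do all $N$ columns. The space of column relations has dimension $D-\Delta$. Hence whp

$$Z_k\le D-\Delta-\iota\le D^+-\Delta.$$

Under the limit law, $2^{Z_k}$ has mean $\exp\sum_{i\le k}\zeta^i/(2i)$, which increases to $(1-\zeta)^{-1/2}$. By (11) and Fatou's lemma, the probability that either inequality is strict tends to 0 as $n\to\infty$ and then $k\to\infty$. Conditioning on simplicity removes the cycles of length one, and part 2 follows. ∎

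### 3.4 The Other Profiles Are Negligible

Outside $G$ the factors $\pi_1$ and $\pi_2$ are hard to estimate. We avoid them by using the following result of Anari et al. (2019, Theorems 1.1 and 1.6).

*Take a matroid and $0<\sigma\le1$, and weight its $L$-element subsets by $\sigma^{-\mathrm{rank}}$. Consider the Markov chain that removes a uniform element and then adds one with probability proportional to the resulting weight. This reversible chain has spectral gap at least $1/L$.*

**Proposition 3.4** *For each $\delta>0$, the matrices whose profile is farther than $\delta n$ from the centre contribute at most $\exp(-nI-\Omega(n))$ to $\mathbb E[\sigma^D]$.*

**Proof:** Since $\sigma^D\le\sigma^\Delta$, Lemma 3.2 handles the profiles in $G$. It remains to bound $\mathbb E[\sigma^D;G^c]$.

Let $\mu$ be the law of $E$ reweighted by $\sigma^D$, and let $E^-$ be $E$ with a uniform row deleted. Apply the spectral gap to the indicator of $G$, in the binary matroid with $k$ parallel copies of every possible row. Adding a row cannot make the chain leave $G$. Letting $k\to\infty$, we get

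$$\mu(G)\,\mu(G^c)\le L\,\mu(E\in G,\ E^-\notin G).\tag{12}$$

We claim that, under the original law and given a profile within $\delta_0n$ of the centre,

$$\Pr(E^-\notin G\mid\text{profile})\le\exp(-\Omega(n)),\tag{13}$$

provided that $\delta_0$ is small enough. Given the profile and the positions of the three parts in Proposition 3.1, these parts are independent and uniform. We may drop the conditioning on simplicity and on acyclicity, since both events have probability bounded below.

If the deleted row is outside the core, the core is unchanged. Otherwise the new core is found by repeatedly removing a row that owns the only ball of a bin. Except with exponentially small probability, a fraction $\lambda/A+O(\delta_0)$ of the balls lie in bins of size two. Condition on the bin sizes, and expose the positions of balls as their rows are removed. During the first $\delta_0n$ removals, each exposed ball creates a bin of size one with conditional probability at most $\lambda/A+O(\delta_0)$. Each removal after the first uses up one such bin and exposes $e-1$ further balls. As $\zeta<1$, Chernoff's bound shows that at most $\delta_0n$ rows are removed, except with probability $\exp(-\Omega(n))$.

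A variable can cease to be frozen only if it leaves the core, loses its attached row, or descends from a variable that does. There are at most $e\delta_0n$ starting variables, and they are independent of the choices of parents. Explore their descendants one at a time. During the first $\varepsilon n/2$ steps, the number of new children at each step is dominated by a binomial variable of mean

$$\frac{(e-1)K}{F-1-\varepsilon n/2}=\zeta+O(\varepsilon+\delta_0)<1.$$

For $\delta_0\ll\varepsilon$, Chernoff's bound shows that fewer than $\varepsilon n/2$ variables are lost, except with probability $\exp(-\Omega(n))$. This proves (13).

Lemma 3.2, (13) and $\sigma^D\le\sigma^\Delta$ give

$$\mathbb E[\sigma^D;\,E\in G,\ E^-\notin G]\le\exp(-nI-\Omega(n)).$$

By Lemmas 3.2 and 3.3, $\mathbb E[\sigma^D;G]$ lies between constant multiples of $n^{-1/2}\exp(-nI)$ and $\exp(-nI)$. For the lower bound, use part 1 of Lemma 3.3 with $\Delta=0$ if $\lambda=\lambda_e$, and part 2 otherwise. Now (12) gives $\mu(G^c)\le\exp(-\Omega(n))$, and the proposition follows. ∎

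## 4. The Case $c>c_e$

Put

$$\Pi(z)=\prod_{i\ge0}(1-z2^{-i}),\qquad u_d=\prod_{i=0}^{d-1}\frac{1/\sigma-2^{-i}}{1-2^{-i-1}},$$

$$\kappa=\sigma^\iota(1-\zeta)^{(1-\sigma)/2}\exp\bigl((1-\sigma)(1+f)\zeta/2\bigr).$$

### 4.1 The Asymptotics for e-Max-rank and e-XOR-SAT

**Theorem 4.1** *Let $e\ge3$ and fix $0<s<1$.*

1. *Let $c$ stay in a compact subset of $(c_e,1)$. Take $\lambda=\lambda_e$ and define $\sigma$ by $c_e(\sigma)=c$. Then*
$$\Pr(\text{e-Max-rank})\sim\frac{\kappa\,\Pi(1/2)}{\Pi(\sigma)\sqrt{2\pi n\gamma\sigma|\partial_\sigma\mathcal C|}}\ \exp(-nI),\tag{14}$$
*and $\Pr(D=d)\sim u_d\Pr(\text{e-Max-rank})$ for each fixed $d$.*
2. *If $c$ stays in a compact subset of $(c_e,c_e(s))$, then, with the same parameters,*
$$\mathbb E[s^D]\sim\frac{\Pi(s)}{\Pi(s/\sigma)}\,\Pr(\text{e-Max-rank}).$$
3. *Let $c$ stay in a compact subset of $(c_e(s),\infty)$. Take $\sigma=s$ and define $\lambda>\lambda_e$ by $\mathcal C(s,\lambda)=c$. Then*
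$$\mathbb E[s^D]\sim\kappa\sqrt{\frac{(1-\zeta)c}{\lambda\,\partial_\lambda\mathcal C}}\ \exp(-nI).$$

*For $s=1/2$, parts 2 and 3 give $\Pr(\text{e-XOR-SAT})$.*

**Proof:** The parameters exist and are unique by Lemma 2.1. By passing to subsequences we may assume that $c$ converges. If $Z$ is Poisson with mean $\nu$, then

$$\kappa=\exp\bigl(\zeta(1-\sigma)f/2\bigr)\,\mathbb E[\sigma^{\iota+Z}].$$

For part 3, write $s^D=\sigma^\Delta\sigma^{D-\Delta}$. By Proposition 3.4 only the profiles at distance $o(n)$ from the centre matter, and there $\Delta\to\infty$. The result follows from (3) and part 2 of Lemma 3.3.

Now let $\lambda=\lambda_e$, and write $p_L(d)=\Pr(D=d)$. For every fixed $s'\in(0,\lim\sigma)$,

$$\mathbb E[s'^D]\le\sum_js'^{\max(j,0)}\Pr(G,\Delta=j)+\mathbb E[\sigma^D;G^c]=O(S).\tag{15}$$

Also, for fixed $d$,

$$\sigma^dp_L(d)=\sum_{k\ge0}\sigma^k\cdot\sigma^{d-k}\Pr(G,\ \Delta=d-k,\ D-\Delta=k)+o(S),$$

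and the $k$-th term is $O(\sigma^kS)$, uniformly in $d$. We draw two consequences from this expansion and the results of Section 3. First,

$$\lim_{d\to\infty}\limsup_{n\to\infty}\Bigl|\frac{\sigma^dp_L(d)}S-\mathbb E[\sigma^{\iota+Z}]\Bigr|=0.\tag{16}$$

Second, call $E$ *balanced* if every non-empty dependency has $\gamma L/2+o(n)$ rows. If the relative error tends to zero slowly enough, then for each fixed $d$,

$$\Pr(D=d,\ E\text{ is not balanced})=o(S).\tag{17}$$

Next we compare $L-1$ rows with $L$ rows. Deleting $d$ random rows shows that $p_L(0)\ge p_{L+d}(d)/\binom{L+d}d$. With (15) and (16), this gives $\ln p_L(0)=-nI(c)+o(n)$ throughout $(c_e,1)$.

If a matroid has $i_k$ independent sets of size $k$, then the sequence $k!\,i_k$ is log-concave (Huh, Schröter, & Wang, 2022). So $p_L(0)$ is log-concave in $L$. The slopes of concave functions converge wherever their limit is differentiable. Hence, by Lemma 3.2,

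$$\frac{p_{L-1}(0)}{p_L(0)}\sim\frac tc=1+\gamma\Bigl(\frac1\sigma-1\Bigr).\tag{18}$$

Deleting a row lowers the corank by one precisely when that row belongs to a dependency. Such a row belongs to exactly $2^{D-1}$ dependencies. A balanced matrix of corank $d$ therefore has $\gamma(1-2^{-d})L+o(n)$ such rows. Deleting a uniform row and using (17), we obtain

$$p_{L-1}(d)=\bigl(1-\gamma(1-2^{-d})\bigr)p_L(d)+\gamma(1-2^{-d-1})\,p_L(d+1)+o(S).\tag{19}$$

We show by induction that $p_L(d)=u_dp_L(0)+o(S)$ along every admissible sequence $L(n)$. This is trivial for $d=0$. If it holds for $d$, apply it at both $L$ and $L-1$, for which the values of $S$ have the same order. Then (18) and (19) give

$$(1-2^{-d-1})\,p_L(d+1)=(1/\sigma-2^{-d})\,p_L(d)+o(S),\tag{20}$$

which is the statement for $d+1$.

Since $\sigma^du_d\to\Pi(\sigma)/\Pi(1/2)$, relation (16) now determines $p_L(0)$ and gives (14). This proves part 1.

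For part 2, (15) with $s<s'<\lim\sigma$ lets us sum over $d$. The $q$-binomial theorem with $q=1/2$ gives $\sum_du_ds^d=\Pi(s)/\Pi(s/\sigma)$. ∎

### 4.2 The Asymptotics for (a,e)-QXOR-SAT

For fixed $m$, let $r_0=1$ if $m=a$, and $r_0=m$ if $m>a$. Put $r=r_0+\iota$ if $m=a$ or $a$ is odd, and $r=r_0$ otherwise.

**Theorem 4.2** *Let $e\ge3$ and $a\ge1$. Let $c$ stay in a compact subset of $(c_e,1)$, and define $\sigma$ by $c_e(\sigma)=c$.*

1. *If $m\to\infty$ with $n$, at any speed, then $\Pr(\text{(a,e)-QXOR-SAT})$ is asymptotic to the right-hand side of (14).*
2. *If $m\ge a$ is fixed and $c$ stays in a compact subset of $(c_e,c_e(1/b))$, where $b=2\binom ma$, then*
$$\Pr(\text{(a,e)-QXOR-SAT})\sim\Pr(\text{e-Max-rank})\prod_{i\ge r}\frac{1-2^{-i}}{1-2^{-i}/\sigma}.$$

**Proof:** Let $m\to\infty$ and fix a small $s>0$. By (1), the probability eventually lies between $\Pr(D=0)$ and $\mathbb E[s^D]$. Part 1 follows from Theorem 4.1, since $\Pi(s)/\Pi(s/\sigma)\to1$ as $s\to0$.

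Now fix $m$. Since $1/b<\liminf\sigma$, relations (1), (15) and (17) let us treat each corank $d$ separately and assume that $E$ is balanced.

Let $V$ be the span of the differences of two labels. It contains the vector that flips the right-hand side. If $m>a$, it also contains all vectors of even weight on the universal variables. Thus $\dim V=r_0$. Fix a possible label $\ell_0$ and write $\ell_i=\ell_0+v_i$. The support of $v_i$ contains 0 and generates $V$. So every non-trivial character of $V$ has mean of modulus less than 1 on $v_i$.

Take a basis $z^1,\dots,z^d$ of the dependencies. We claim that $(\sum_iz_i^jv_i)_{j\le d}$ is asymptotically uniform on $V^d$. Consider linear forms $\phi_1,\dots,\phi_d$ on $V$, not all zero, and choose $v\in V$ on which they do not all vanish. The form $\sum_jz^j_i\phi_j$ is non-zero for every row $i$ of the non-empty dependency $\sum_j\phi_j(v)z^j$. There are linearly many such rows. The corresponding Fourier coefficient is therefore exponentially small, which proves the claim.

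If $m>a$ and $a$ is even, then $\ell_0\in V$, and the formula is true with conditional probability $2^{-r_0d}+o(1)$. In the other cases $\ell_0\notin V$. The conditional probability is then $2^{-r_0d}+o(1)$ if $D^+=D$, and zero otherwise. For odd $e$ we always have $D^+=D$.

For even $e$ it remains to estimate $q(d)=\Pr(D=D^+=d)$. The proof of part 1 of Theorem 4.1 applies to $D^+$. Indeed $D^+$ is the corank in another binary matroid, it is at least $D-1$, and its dependencies are among those of $E$. By Lemma 3.3, the only change is that $\iota$ disappears from (16). Hence $\Pr(D^+=d)\sim p_L(d)/\sigma$. On the other hand,

$$\Pr(D^+=d)=q(d)+p_L(d+1)-q(d+1),\qquad q(0)=p_L(0).$$

With (20), induction gives $q(d)\sim2^{-d}p_L(d)$.

In every case, then, corank $d$ contributes $(1+o(1))\,2^{-rd}u_d\,p_L(0)$. Summing over $d$ gives the stated product. ∎

For example, take $e=3$, $a=1$ and $m=10$. Part 2 then covers the ratios between $c_3\approx0.918$ and $c_3(1/20)\approx0.995$.

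**Corollary 4.3** *Let $e\geq3$, $a\ge1$ and $m\to\infty$, and let $c$ converge. The ratio $\Pr(\text{(a,e)-QXOR-SAT})/\Pr(\text{e-XOR-SAT})$ has a limit in $(0,1)$ if $c_e<\lim c<c_e(1/2)$. It is exponentially small if $c_e(1/2)<\lim c<1$.*

**Proof:** In the first range the ratio is asymptotic to $\Pi(1/(2\sigma))/\Pi(1/2)$. In the second, take the parameters of part 3 of Theorem 4.1 with $s=1/2$, so that $\chi>0$. A matrix with $D=0$ has $\Delta\le0$ and is far from the centre. By Proposition 3.4, $\Pr(D=0)$ is exponentially smaller than $\mathbb E[2^{-D}]$. ∎

**Remark:** Part 1 of Theorem 4.2 extends to any number of quantifier alternations. Suppose that the prefix ends with $\forall X\exists Y$, that the $X$-parts and $Y$-parts of the clauses are drawn as before, and that variables from the outer blocks are added arbitrarily. The formula is true when $D=0$, and its truth forces the $X$-parts to cancel in every dependency. So the bounds (1) hold with $\binom ma$ in place of $b$, which is all that the proof uses.

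Above ratio 1 the decay is faster than exponential.

**Proposition 4.4** *If $m\to\infty$ and $c$ converges to a limit greater than 1, then $\ln\Pr(\text{(a,e)-QXOR-SAT})\sim-(c-1)\,n\ln b$.*

**Proof:** The upper bound follows from (1) and $D\ge L-n$.

For the lower bound, take a set $Y_0$ of $k=\lceil\delta n\rceil$ existential variables and a subset $Y_1$ of size $\lfloor k/2\rfloor$. Require each of the first $n-k$ clauses to have exactly one existential variable outside $Y_0$, these variables being distinct. Require every other clause to have a fixed label $\ell_0$, and all its existential variables in $Y_0$, exactly one of them in $Y_1$. This event has probability $\exp(-O_\delta(n))\,b^{-(L-n+k)}$.

Such a formula is true. Give the variables of $Y_1$ the value of the affine function $\ell_0$, give the rest of $Y_0$ the value 0, and solve for the variables outside $Y_0$. Now let $\delta\to0$. ∎

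## 5. Conclusion

For $e\ge3$ the universal variables do not move the threshold, but they have a precise effect on the probability of truth above it. When $m\to\infty$ and $c_e<c<1$, this probability is equivalent to that of maximal rank, given by (14). When $m$ is fixed and $c_e<c<c_e(1/b)$, the universal variables act through a single integer $r$.

Some cases remain open. We give no equivalent at the boundary ratios, namely $c_e(1/2)$ for XOR-SAT and 1 for $m\to\infty$. For fixed $m$ and $c>c_e(1/b)$, relation (1) and Theorem 4.1 give an upper bound, but we have not determined the exponential rate in general.
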